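# A Short Proof of the AdaX Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound of AdaX (Li et al., 2020) was derived from the AMSGrad template, which separates the momentum term from the gradient and then expands both moments over the whole history. This paper shows that neither step is needed. The momentum is a convex combination, and two applications of convexity of the square replace both steps. The proof is self-contained, allows every momentum schedule in the original statement, and gives a smaller bound, with a factor $\sqrt T$ removed from the last term. We also give a short direct proof of the accompanying non-convex rate.

## 1. Introduction

Adaptive methods such as AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) and Adam (Kingma & Ba, 2015) scale each coordinate of the update by a statistic of the past squared gradients. Reddi et al. (2018) showed that Adam can have linear regret and proposed AMSGrad as a remedy. Li et al. (2020) then introduced AdaX, which gives the largest weights to the oldest gradients. Their main result is a regret bound (their Theorem 4.1), accompanied by a non-convex rate (their Theorem 4.2).

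Most of the work in such regret proofs is caused by the momentum. Tran & Le (2019) found that the original AMSGrad proof telescopes a sum incorrectly when the momentum parameter varies. Reddi et al. (2019) repaired the step at the price of a larger constant. Alacaoglu et al. (2020) gave the cleanest analysis we know of, which is still followed in recent work (Zhang et al., 2026). However, it requires constant or non-increasing momentum, whereas the AdaX theorem allows any schedule bounded by $\beta_1$.

We make three **contributions**.

(1) We prove the AdaX regret bound by applying convexity to the update before expanding the square. No momentum cross term appears, the momentum is never unrolled, and all that is needed about the second moment fits in one short lemma.

(2) The same argument improves the bound. Its last term is $O(\sqrt T)$, while the original last term can be of order $T$.

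(3) We prove the non-convex rate directly, without the general theorem of Chen et al. (2019) on which the original proof rests.

## 2. Background and Notations

**The AdaX Algorithm.** Let $\mathcal F\subseteq\mathbb R^d$ be closed and convex, and fix $x_1\in\mathcal F$. Throughout, $\alpha_t=\alpha/\sqrt t$ with $\alpha>0$, $\beta_2\in(0,1)$, and $\{\beta_{1t}\}$ is any fixed sequence with $0\le\beta_{1t}\le\beta_1<1$. From $m_0=v_0=0$ and gradients $g_t$, AdaX computes

$$
\begin{aligned}
m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t,\\
v_t&=(1+\beta_{2t})v_{t-1}+\beta_{2t}g_t^2,\\
\hat v_t&=v_t/n_t,\qquad n_t=(1+\beta_{2t})^t-1,\\
x_{t+1}&=\Pi_{\mathcal F,H_t}(x_t-H_t^{-1}m_t),
\end{aligned}
$$

where $H_t=\operatorname{diag}(h_t)$, $h_t=\sqrt{\hat v_t}/\alpha_t$ and $h_0=0$. Vector operations are element-wise. We write $\|x\|_H^2=\langle x,Hx\rangle$ and $g_{1:t,i}=(g_{1,i},\dots,g_{t,i})$. If $h_{t,i}=0$, then coordinate $i$ of every gradient and momentum up to time $t$ is zero, and we set $0/0=0$.

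The projection $p=\Pi_{\mathcal F,H}(z)$ is any minimizer of $\|p-z\|_H$ over $\mathcal F$. Its optimality condition $\langle H(z-p),p-x\rangle\ge0$ gives the standard inequality

$$
\|p-x\|_H\le\|z-x\|_H\qquad\text{for all }x\in\mathcal F. \tag{1}
$$

**Convex Convergence Analysis.** In the online setting of Zinkevich (2003), the losses $f_t$ are convex and $g_t=\nabla f_t(x_t)$. The regret is $R_T=\sum_{t=1}^T(f_t(x_t)-f_t(x^*))$, where $x^*$ is the best fixed point of $\mathcal F$. Suppose that $\beta_{2t}=\beta_2/t$, that $\mathcal F$ has $\ell_\infty$-diameter at most $D_\infty$, and that the gradients are bounded by $G_\infty$. Theorem 4.1 of Li et al. (2020) states that

$$
R_T\le\frac{D_\infty^2}{2(1-\beta_1)}\sum_{i=1}^d h_{T,i}
+\frac{D_\infty^2}{2(1-\beta_1)}\sum_{t=1}^T\sum_{i=1}^d\beta_{1t}h_{t,i}
+\frac{\alpha C\sqrt T}{(1-\beta_1)^3\sqrt{\beta_2}}\sum_{i=1}^d\|g_{1:T,i}\|_2. \tag{2}
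$$

Their statement asks only that $C$ be independent of $T$. If $C$ could depend on $D_\infty/\alpha$, then (2) would follow for every algorithm from $R_T\le D_\infty\sum_t\|g_t\|_1$. We therefore use the value fixed in their proof,

$$C=\sqrt{e^{\beta_2}-1}.$$

**Nonconvex Convergence Analysis.** Here $\mathcal F=\mathbb R^d$ and $\beta_{2t}=\beta_2$, and the assumptions are those of Chen et al. (2019).

> **A1.** $f$ has an $L$-Lipschitz gradient and $f^*=\inf f>-\infty$.
>
> **A2.** $\|\nabla f(x_t)\|\le G_\infty$ and $\|g_t\|\le G_\infty$ for all $t$.
>
> **A3.** $\mathbb E[g_t\mid g_1,\dots,g_{t-1}]=\nabla f(x_t)$, as holds for independent centered noise.

As in the proof of Li et al., $c>0$ is a deterministic lower bound on $\hat v_{1,i}^{1/2}=|g_{1,i}|$ for all $i$.

## 3. Problem of Momentum Revisited

The usual proof expands the square in (1), which produces $\langle m_t,x_t-x^*\rangle$, and then solves for $\langle g_t,x_t-x^*\rangle$. This leaves three tasks. First, the cross term $\langle m_{t-1},x_t-x^*\rangle$ must be estimated. Second, the differences of squared distances acquire weights $1/(1-\beta_{1t})$ and no longer telescope. Li et al. replace these weights by $1/(1-\beta_1)$, although the differences can be negative, which is the gap described by Tran & Le (2019). Third, $\sum_t\|m_t\|_{H_t^{-1}}^2$ must be bounded, and this is done by unrolling $m_t$ and $v_t$.

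**Problem of Non-monotone Schedules.** Alacaoglu et al. (2020) decompose $\langle g_t,x_t-x^*\rangle$ differently and remove the middle term of bounds such as (2). No result of that form holds under the hypotheses of (2), as the following example shows.

Let $\mathcal F=[-1,1]$ and $x_1=\alpha=1$. Take $f_t(x)=2x$ and $\beta_{1t}=3/4$ for odd $t$, and $f_t(x)=-x$ and $\beta_{1t}=0$ for even $t$. Then $x_2=3/4$, and from $t=2$ onward $m_t$ alternates between $-1$ and $-1/4$. All iterates thus lie in $[3/4,1]$. Each pair of rounds costs at least $1/2$, compared with $-1$ at $x^*=-1$, so $R_T\ge3T/4$ for even $T$. A proof of the full theorem must therefore cover schedules for which the regret is linear.

## 4. Our Approach

We keep the convex combination intact. With $y_t=x_t-x^*$ and $b=\beta_{1t}$, the update before projection satisfies

$$
y_t-H_t^{-1}m_t=(1-b)\Big(\frac{y_t}{1-b}-H_t^{-1}g_t\Big)+b\big(-H_t^{-1}m_{t-1}\big). \tag{3}
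$$

All of $y_t$ has been placed in the gradient part. When convexity of the squared norm is applied to (3), $m_{t-1}$ is never paired with $y_t$, and $\langle g_t,y_t\rangle$ has coefficient exactly $-2$ whatever $b$ is. This removes the first two tasks of Section 3. A second use of convexity shows that the remainder obeys a contracting recursion, which removes the third.

The second moment enters the regret bound only through the following lemma. The results below are numbered to match their counterparts in Li et al., and complete proofs are in the Appendix.

**Lemma 4.1.** *(a) If $\beta_{2t}>0$ is non-increasing, then $h_t\ge h_{t-1}$.*

*(b) If $\beta_{2t}=\beta_2/t$, then $h_{t,i}\ge\frac{\sqrt{\beta_2}}{\alpha C}\|g_{1:t,i}\|_2$.*

These two properties correspond to the conditions that Reddi et al. (2019, Theorem 5) impose on AdamNC. Together with (3), they give the main theorem.

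**Theorem 4.1.** *Let the $f_t$ be convex, let $\mathcal F$ have $\ell_\infty$-diameter at most $D_\infty$, and let $\beta_{2t}=\beta_2/t$. For every schedule $0\le\beta_{1t}\le\beta_1<1$, AdaX satisfies*

$$
R_T\le\frac{D_\infty^2}{2}\sum_{i=1}^d h_{T,i}
+\frac{D_\infty^2}{2}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1t}h_{t,i}}{1-\beta_{1t}}
+\frac{\alpha C}{(1-\beta_1)\sqrt{\beta_2}}\sum_{i=1}^d\|g_{1:T,i}\|_2. \tag{4}
$$

Each term of (4) is at most the corresponding term of (2), so the original theorem follows. For decaying momentum we obtain a corollary.

**Corollary 4.1.** *If in addition $\|g_t\|_\infty\le G_\infty$ and $\beta_{1t}=\beta_1\lambda^{t-1}$ with $\lambda\in(0,1)$, then the middle term of (4) is at most*

$$\frac{d\beta_1D_\infty^2G_\infty}{2\alpha(1-\beta_1)(1-\lambda)^2},$$

*and $R_T\le O(T^{(1+\beta_2)/2})$.*

The regret is therefore sublinear for every bounded gradient sequence. Bound (2) yields this conclusion only when $\sum_i\|g_{1:T,i}\|_2=o(\sqrt T)$. A contracting recursion of the same kind also handles the non-convex setting.

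**Theorem 4.2.** *Assume A1–A3, $\mathcal F=\mathbb R^d$, $\beta_{2t}=\beta_2$ and $\min_i|g_{1,i}|\ge c>0$. For every schedule $0\le\beta_{1t}\le\beta_1<1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{G_\infty}{\alpha\sqrt T}\Big(\frac{C_1G_\infty^2\alpha^2}{c^2}(1+\log T)+\frac{C_2d\alpha}{c}+C_4\Big),
$$

*where*

$$
C_1=\frac{L(1+\beta_2)}{\beta_2(1-\beta_1)^2},\qquad C_2=\frac{G_\infty^2}{(1-\beta_1)^2},\qquad C_4=\frac{f(x_1)-f^*}{1-\beta_1}.
$$

Since a minimum is at most an average, this gives Theorem 4.2 of Li et al. with their $C_3$ equal to zero.

## 5. Comparisons

**Convex Setting.** Table 1 lists the steps that each analysis spends on momentum.

*Table 1. Treatment of momentum in different regret proofs.*

| Analysis | Schedules | Momentum cross term | Sum of momentum norms |
|---|---|---|---|
| Li et al. (2020) | Arbitrary, with a gap | Young's inequality, then weighted telescoping | Both moments unrolled, Cauchy–Schwarz, exchange of sums |
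| Reddi et al. (2019) | Arbitrary, with a larger middle term than (2) | Young's inequality, then corrected telescoping | As above |
| Alacaoglu et al. (2020) | Non-increasing | Decomposition lemma, then three sums bounded separately | Separate lemma using Hölder's inequality |
| This paper | Arbitrary | Does not arise | One-line recursion |

In addition, Lemma 4.1(a) replaces both monotonicity lemmas of Li et al., one of which compares binomial expansions term by term. For constant momentum, the method of Alacaoglu et al. gives more than (2) or (4), since its bounds have no middle term.

The projection inequality and the telescoping of distances are classical (Zinkevich, 2003; McMahan & Streeter, 2010; Duchi et al., 2011), and so is the square-root summation that ends our proof (Auer et al., 2002). Bounding a momentum norm by convexity is also common. To our knowledge, the new parts are the use of the splitting (3) in a regret proof and the integral argument for Lemma 4.1(a).

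**Nonconvex Setting.** Our proof here is a short arrangement of known ideas. A recursion for the inner product of the gradient and the update was used by Zou et al. (2019), who also allow arbitrary momentum schedules. Comparing consecutive learning rates and telescoping their difference follows Chen et al. (2019) and Zhou et al. (2018). Alacaoglu et al. (2020) and Défossez et al. (2022) give related direct proofs for other algorithms.

## 6. Conclusion

The AdaX regret bound follows from the standard AdaGrad argument and two uses of convexity. The proof covers every admissible momentum schedule, avoids the gap in the original telescoping step, and removes a factor $\sqrt T$ from the last term. Until its final step it uses only $h_t\ge h_{t-1}$, so that part applies unchanged to AMSGrad and to other diagonal methods with non-increasing learning rates.

## A. Appendix

### A.1 Proof of Lemma 4.1

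*Proof.* Recall that $\alpha^2h_t^2=tv_t/n_t$.

(a) The case $t=1$ is trivial. For $t\ge2$, we have $v_t\ge(1+\beta_{2t})v_{t-1}$ and

$$
\frac{n_t}{t}=\int_0^{\beta_{2t}}(1+s)^{t-1}ds\le(1+\beta_{2t})\int_0^{\beta_{2(t-1)}}(1+s)^{t-2}ds=(1+\beta_{2t})\frac{n_{t-1}}{t-1}.
$$

Dividing the first inequality by the second proves the claim.

(b) We have $v_t\ge\sum_{s\le t}(\beta_2/s)g_s^2$, so $tv_{t,i}\ge\beta_2\|g_{1:t,i}\|_2^2$. Also $n_t\le e^{\beta_2}-1=C^2$. ∎

### A.2 Proof of Regret Bound

#### A.2.1 Proof of Theorem 4.1

*Proof.* Let $y_t=x_t-x^*$, $q_0=0$ and

$$q_t=(1-\beta_{1t})\|g_t\|_{H_t^{-1}}^2+\beta_{1t}\|m_{t-1}\|_{H_t^{-1}}^2.$$

By (1), (3) and convexity of the squared norm,

$$
\begin{aligned}
\|y_{t+1}\|_{H_t}^2&\le(1-\beta_{1t})\Big\|\frac{y_t}{1-\beta_{1t}}-H_t^{-1}g_t\Big\|_{H_t}^2+\beta_{1t}\|m_{t-1}\|_{H_t^{-1}}^2\\
&=\frac{\|y_t\|_{H_t}^2}{1-\beta_{1t}}-2\langle g_t,y_t\rangle+q_t.
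\end{aligned}
$$

We sum over $t$, use $f_t(x_t)-f_t(x^*)\le\langle g_t,y_t\rangle$, and drop $\|y_{T+1}\|_{H_T}^2$ to obtain

$$
\begin{aligned}
2R_T&\le\sum_{t=1}^T\sum_{i=1}^d\Big(\frac{h_{t,i}}{1-\beta_{1t}}-h_{t-1,i}\Big)y_{t,i}^2+\sum_{t=1}^Tq_t\\
&\le D_\infty^2\sum_{i=1}^d\Big(h_{T,i}+\sum_{t=1}^T\frac{\beta_{1t}h_{t,i}}{1-\beta_{1t}}\Big)+\sum_{t=1}^Tq_t.
\end{aligned}\tag{5}
$$

The second inequality holds because $y_{t,i}^2\le D_\infty^2$ and its coefficient is nonnegative by Lemma 4.1(a).

For $t\ge2$, Lemma 4.1(a) and a second use of convexity give

$$\|m_{t-1}\|_{H_t^{-1}}^2\le\|m_{t-1}\|_{H_{t-1}^{-1}}^2\le q_{t-1}.$$

Since $m_0=0$, it follows that $q_t\le\beta_1q_{t-1}+\|g_t\|_{H_t^{-1}}^2$ for all $t\ge1$. Summing this recursion yields

$$
(1-\beta_1)\sum_{t=1}^Tq_t\le\sum_{t=1}^T\|g_t\|_{H_t^{-1}}^2
\le\frac{\alpha C}{\sqrt{\beta_2}}\sum_{i=1}^d\sum_{t=1}^T\frac{g_{t,i}^2}{\|g_{1:t,i}\|_2}
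\le\frac{2\alpha C}{\sqrt{\beta_2}}\sum_{i=1}^d\|g_{1:T,i}\|_2.
$$

The second inequality is Lemma 4.1(b). The third telescopes $(a_t^2-a_{t-1}^2)/a_t\le2(a_t-a_{t-1})$ with $a_t=\|g_{1:t,i}\|_2$. Substituting into (5) proves (4). ∎

#### A.2.2 Proof of Corollary 4.1

*Proof.* The update gives $v_{t,i}+G_\infty^2\le(1+\beta_2/t)(v_{t-1,i}+G_\infty^2)$. Hence

$$v_{t,i}\le G_\infty^2P_t(\beta_2),\qquad P_t(\beta)=\prod_{s=1}^t(1+\beta/s)-1.$$

The polynomial $P_t$ is convex on $[0,1]$ with $P_t(0)=0$ and $P_t(1)=t$, so $P_t(\beta_2)\le\beta_2t$. Also $P_t(\beta_2)\le(et)^{\beta_2}$, because $\sum_{s\le t}1/s\le1+\log t$. Bernoulli's inequality gives $n_t\ge\beta_2$, and therefore

$$\hat v_{t,i}\le G_\infty^2\min\{t,\ (et)^{\beta_2}/\beta_2\}.$$

The first bound gives $h_{t,i}\le G_\infty t/\alpha$, and the estimate of the middle term follows from $\sum_{t\ge1}t\lambda^{t-1}=(1-\lambda)^{-2}$. The second bound gives $h_{T,i}=O(T^{(1+\beta_2)/2})$. Finally, $\|g_{1:T,i}\|_2\le G_\infty\sqrt T$. ∎

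### A.3 Proof of Non-Convex Convergence Rate

*Proof of Theorem 4.2.* Write $G=G_\infty$, $u_t=\nabla f(x_t)$, $A_t=H_t^{-1}$ for $t\ge1$, and $A_0=(\alpha/c)I$. By induction, $\|m_t\|\le G$.

For constant $\beta_2$, $\hat v_t$ is a weighted average of $g_1^2,\dots,g_t^2$ with weights $\beta_2(1+\beta_2)^{t-s}/n_t$, and the first weight is at least $\beta_2/(1+\beta_2)$. Together with Lemma 4.1(a), this gives

$$
\frac{\beta_2c^2}{1+\beta_2}\le\hat v_{t,i}\le G^2,\qquad A_0\succeq A_1\succeq\dots\succeq A_T\succeq\frac{\alpha}{G\sqrt T}I. \tag{6}
$$

Set $p_0=s_0=r_0=0$, and for $1\le t\le T$ define

$$
\begin{aligned}
p_t&=\mathbb E\langle u_t,A_tm_t\rangle, & s_t&=\mathbb E\|A_tm_t\|^2,\\
r_t&=\frac{(1-\beta_1)\alpha}{G\sqrt T}\mathbb E\|u_t\|^2, & \delta_t&=\mathbb E\operatorname{tr}(A_{t-1}-A_t).
\end{aligned}
$$

Since $x_{t+1}=x_t-A_tm_t$, smoothness gives $\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-p_t+Ls_t/2$. With $S=\sum_{t=1}^Ts_t$, this and (6) imply

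$$
\sum_{t=1}^Tp_t\le f(x_1)-f^*+\frac L2S,\qquad
\sum_{t=1}^T\delta_t\le\frac{d\alpha}{c},\qquad
S\le\frac{(1+\beta_2)G^2\alpha^2}{\beta_2c^2}(1+\log T). \tag{7}
$$

Next we bound $p_t$ from below:

$$
\begin{aligned}
p_t+G^2\delta_t&\ge\mathbb E\langle u_t,A_{t-1}m_t\rangle\\
&=\beta_{1t}\mathbb E\langle u_t,A_{t-1}m_{t-1}\rangle+(1-\beta_{1t})\mathbb E\langle u_t,A_{t-1}u_t\rangle\\
&\ge\beta_{1t}(p_{t-1}-Ls_{t-1})+r_t.
\end{aligned}
$$

The first inequality uses $A_{t-1}\succeq A_t$ and $|u_{t,i}m_{t,i}|\le G^2$. The equality follows from A3, because $u_t$ and $A_{t-1}$ are determined by $g_1,\dots,g_{t-1}$. The last inequality uses (6) and $\|u_t-u_{t-1}\|\le L\|A_{t-1}m_{t-1}\|$. For $t=1$, the momentum term is zero.

Let $w_t=\max\{r_t-p_t,0\}$, so that $w_0=0$. Since $r_{t-1}\ge0$, we have $-p_{t-1}\le w_{t-1}$, and hence

$$w_t\le\beta_1w_{t-1}+\beta_1Ls_{t-1}+G^2\delta_t.$$

Summing gives $(1-\beta_1)\sum_tw_t\le\beta_1LS+G^2d\alpha/c$. By (7) and $\frac12+\frac{\beta_1}{1-\beta_1}\le\frac1{1-\beta_1}$,

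$$
\sum_{t=1}^Tr_t\le\sum_{t=1}^T(p_t+w_t)\le f(x_1)-f^*+\frac{LS+G^2d\alpha/c}{1-\beta_1}.
$$

Inserting the bound on $S$ from (7) and multiplying by $G/((1-\beta_1)\alpha\sqrt T)$ completes the proof. ∎
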